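# Counterexamples without a search step for direct search on discontinuous functions, and their exact exceptions in one variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Audet, Bouchet and Bourdin showed that a directional direct search method (dDSM) may converge to a discontinuity without ever evaluating the lower branch of the objective function. This contradicts a theorem of Vicente and Custódio. Their example follows one starting point and relies on a tailored search step. This note studies the method with no search step, complete polling, simple decrease, and constant contraction and expansion factors $\beta$ and $\gamma$. In one variable, with directions $\pm1$, counterexamples are impossible exactly when $\gamma=1$ and $1/\beta$ is an integer, or $\gamma=2$ and $1/\beta\in\{3,7,15,\dots\}$. The positive part assumes lower semicontinuity and one-sided continuity at the limit point. For every other pair, including $(1/2,2)$, and every initial step, a function with two smooth branches defeats the method from all the points of an interval of any prescribed length. In several variables, with poll sets close to the unit sphere, every pair admits a counterexample with an open set of initial data.

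**Keywords:** discontinuous optimization, direct search methods, counterexample, step size update.

## 1 Introduction

Consider the unconstrained problem
$$\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x),$$
where $f:\mathbb R^n\to\mathbb R$ may be discontinuous and is accessed only through its values. An iteration of a *directional direct search method* (dDSM) consists of an optional **Search** step and a **Poll** step around the incumbent solution $x_k$. Vicente and Custódio [5] obtain optimality conditions at a limit point $x_*$ of unsuccessful iterates, provided that $f(x_k)\to f(x_*)$.

Two further statements, [5, Theorem 4.1 and Corollary 4.1], were meant to secure this proviso. They consider a function that is lower semicontinuous at $x_*$ and has finitely many Lipschitz branches with the exterior cone property. They also require dense refining directions along every subsequence of the refining subsequence. When $x_*$ lies on the border of exactly two branches, they assert that both branches are polled infinitely often and that $f(x_k)\to f(x_*)$.

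Audet, Bouchet and Bourdin [2] disprove both assertions with a self-similar function of one variable. They repair the method with a **Revealing Poll** step, later generalized into a covering step [3]. In their counterexample, as in [3, Example 1], every success comes from a **Search** step designed for the purpose. This leaves open whether the difficulty disappears when the **Search** step is removed, the starting point is drawn at random, or the branches are smooth up to their border. The present note answers these questions for the following method.

> **Algorithm 1 (dDSM with no Search step).** Choose $x_0\in\mathbb R^n$, $\alpha_0>0$, $0<\beta<1$ and $\gamma\ge1$. For $k=0,1,\dots$, choose a finite set $D_k$ of directions and a minimizer $t_k$ of $f$ on $x_k+\alpha_kD_k$.
>
> - If $f(t_k)<f(x_k)$ (*success*), set $(x_{k+1},\alpha_{k+1})=(t_k,\gamma\alpha_k)$.
> - Otherwise (*failure*), set $(x_{k+1},\alpha_{k+1})=(x_k,\beta\alpha_k)$.

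Ties are broken arbitrarily, and $D_k=\{-1,1\}$ when $n=1$. The pair $(x_k,\alpha_k)$ is called a *state*. Denote $\sigma_j=1+\gamma+\dots+\gamma^{j-1}$, with $\sigma_0=0$. The pair $(\beta,\gamma)$ is called *bracketing* if
$$\gamma\in\{1,2\}\quad\text{and}\quad 1/\beta=\sigma_j\ \text{ for some } j\ge2 .$$
Here $\sigma_j=j$ when $\gamma=1$, and $\sigma_j=2^j-1$ when $\gamma=2$.

All the counterexamples have the same form. A *profile* is a continuous coercive function $g:\mathbb R^n\to\mathbb R$ that is positive and $C^\infty$ outside the origin and satisfies, near the origin,
$$g(x)\ge c\|x\|,\qquad \|D^ig(x)\|\le C_i\|x\|^{1-i}\quad(i\ge0),$$
for some positive constants. Let $H$ be the open half-space where the first coordinate is negative. A run of Algorithm 1 is *blind* if all its incumbents and poll points lie in $H$, and $x_k\to0$ and $\alpha_k\to0$. With $\varphi(t)=te^{-1/t}$ and $\varphi(0)=0$, set
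$$f=g-\mathbf 1_{\mathbb R^n\setminus H}\qquad\text{or}\qquad f=\varphi\circ g-\mathbf 1_{\mathbb R^n\setminus H}.\tag{1}$$

Both functions are lower semicontinuous, have bounded level sets, and have two locally Lipschitz branches separated by a hyperplane. In the first one the branches grow linearly from the origin. In the second one they are restrictions of $C^\infty$ functions on $\mathbb R^n$.

Algorithm 1 only compares values. Hence, if all the runs on $g$ from a given state are blind, then they are also the runs on $f$ from that state. Their failures form a refining subsequence, the lower branch is never polled, and
$$\lim_k f(x_k)=0>-1=f(0).$$

**Theorem 1.** *Let $n=1$.*

*(a) Suppose that $(\beta,\gamma)$ is bracketing, and consider a run with at least one failure on any function $f$. Then $x_k$ converges to some $x_*$ and $\alpha_k\to0$, both R-linearly. If $f$ is lower semicontinuous at $x_*$, then $x_k-\alpha_k<x_*<x_k+\alpha_k$ at every failure. If moreover $f$ is left- or right-continuous at $x_*$, then $f(x_k)\to f(x_*)$.*

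*(b) Suppose that $(\beta,\gamma)$ is not bracketing. For all $\alpha_0>0$ and $\ell>0$, there exist a profile $g$ and a compact interval $X$ of length $\ell$ such that every run on $g$ from $X\times\{\alpha_0\}$ is blind.*

The example of [2] uses the bracketing pair $(1/2,1)$, so its **Search** step cannot be removed. The common choice $(1/2,2)$ needs no such step.

The single-variable case has a special role. When $n\ge2$, the density assumption of [5] cannot hold for poll sets of bounded cardinality, because their normalized directions converge along a subsequence. It does hold when $D_k$ tends to the unit sphere. In that setting no pair is exceptional.

**Theorem 2.** *Let $n\ge2$, $0<\beta<1$ and $\gamma\ge1$. There exist $\kappa>0$, a profile $g$ and a nonempty open set of initial states from which every run on $g$ is blind, provided that each $D_k$ is within Hausdorff distance $\kappa$ of the unit sphere. The sets $D_k$ may be chosen randomly or adaptively.*

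Fitting a function to a prescribed run is a familiar way to obtain examples for direct search [1], and the self-similar scaling is borrowed from [2]. Part (a) rests on the classical bracketing principle of line search [4]. The main difficulty in part (b) is that a single function must steer a continuum of runs to the same limit, although each move is a translation.

Section 2 proves Theorem 1(a). Sections 3 and 4 prove Theorem 1(b) for $\gamma=1$ and $\gamma>1$ respectively. Section 5 proves Theorem 2.

## 2 Bracketing pairs exclude the counterexample

This section shows that the intervals $I_k=[x_k-\alpha_k,x_k+\alpha_k]$ associated with the failures are nested. Since polling is complete, a point evaluated at an earlier iteration is never accepted.

**Proof of Theorem 1(a).** Let iteration $k$ fail. Normalize so that $x_k=0$ and $\alpha_{k+1}=1$, which gives $I_k=[-\sigma_j,\sigma_j]$. By symmetry, assume that iteration $k+1$ fails or moves to the right.

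After $i\ge1$ consecutive moves to the right, the state is $(\sigma_i,\gamma^i)$. The left poll point $\sigma_i-\gamma^i$ is the previous incumbent if $\gamma=1$, and it is $-1$ if $\gamma=2$. In both cases it has already been evaluated. The right poll point $\sigma_{i+1}$ has already been evaluated when $i=j-1$.

The next failure therefore occurs after $i\le j-1$ successes. Its interval is $[\sigma_i-\gamma^i,\sigma_{i+1}]\subset I_k$, and its step is at most $(\gamma^{j-1}/\sigma_j)\alpha_k$. Since $\gamma^{j-1}<\sigma_j$, this proves the R-linear convergence, with $x_*\in I_k$ for every failure $k$.

Let $f_*=\lim f(x_k)$. Lower semicontinuity gives $f_*\ge f(x_*)$. If $x_*$ were an endpoint of $I_k$, then $f(x_*)\ge f(x_k)\ge f_*\ge f(x_*)$. No later iteration would succeed, so $x_*=x_k$, a contradiction.

Thus the points $x_k\pm\alpha_k$ of the failures tend to $x_*$ from both sides, with values at least $f_*$. One-sided continuity gives $f(x_*)\ge f_*$. ∎

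## 3 A single-variable counterexample without step expansion

This section treats $\gamma=1$ and $b:=1/\beta\notin\mathbb N$. The profile is $|x|$ plus a sequence of combs. Each comb stops every run whose step is too large, but it never reduces a step below the spacing of its teeth.

Let $d=\operatorname{dist}(b,\mathbb Z)>0$. There exist integers $m,N\ge1$ such that any $N$ consecutive terms of an arithmetic progression of difference $M:=b^m$ include a point within $d/4$ of $\mathbb Z$. Indeed, take $m=1$ if $b$ is irrational. Otherwise take $m$ such that the denominator of $b^m$ exceeds $4/d$.

Choose $\Lambda$ so large that $I=[-\Lambda+3M,-\beta\Lambda-3M]$ has length at least $NM$. Let $T\ge0$ be a smooth function such that:

- $T=0$ outside $[-\Lambda+2M,-\beta\Lambda-2M]$, and wherever $\operatorname{dist}(x,\mathbb Z)\ge d/2$;
- $T=\Lambda$ at the points of $I$ that are within $d/4$ of $\mathbb Z$.

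Then $g(x)=|x|+\sum_{i\ge0}\beta^iT(x/\beta^i)$ is a profile.

**Proof of Theorem 1(b) for $\gamma=1$.** Start from a state $(y_0,s_0)$ with $y_0\le-\Lambda$ and $s_0\in\{b,\dots,b^m\}$. Stop when the incumbent first exceeds $-\beta\Lambda-M$. The argument uses only that $g\ge|x|$ everywhere and that $g=|x|+T$ on $[y_0,-\beta\Lambda]$.

Until the stop, the poll points are at most $-\beta\Lambda$. The incumbents are at least $y_0$, because their values are at most $|y_0|$.

A failure at a state $(y,s)$ requires $T(y+s)>0$. If $s=b$, this gives $\operatorname{dist}(y,\mathbb Z)>d/2$. Then $T$ vanishes on $y+\mathbb Z$, and no further failure occurs before the stop. The step therefore remains at least $1$. Each of its values allows only finitely many successes, so the stop occurs.

The step at the stop is not $M$. Otherwise the run would have visited all the terms of a progression of difference $M$ between $y_0$ and the stop. It would have visited a point of $[-\Lambda,-\Lambda+M]$, where $g\le\Lambda$, and later a point where $T=\Lambda$ and $g>\Lambda$. This is impossible.

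The run thus reaches $]-\beta\Lambda-M,-\beta\Lambda]$ with a step in $\{1,\dots,b^{m-1}\}$. After dividing lengths and values by $\beta$, the initial hypotheses hold again. By induction the run is blind. A dilation sending the step $b$ to $\alpha_0$ concludes the proof. ∎

## 4 A single-variable counterexample with step expansion

Throughout this section, $\gamma>1$ and $(\beta,\gamma)$ is not bracketing. Section 4.1 finds an itinerary that overtakes all its rejected points while reducing the step. Section 4.2 turns itineraries into functions. Section 4.3 shortens an interval of incumbents by sending its two parts along different itineraries. Section 4.4 iterates this operation.

### 4.1 Construction of the itineraries

An itinerary is a *word* in the letters $\mathsf R,\mathsf L,\mathsf F$. From a state $(y,s)$, each letter *polls* the points $y\pm s$. The letter $\mathsf R$ leads to $(y+s,\gamma s)$ and $\mathsf L$ leads to $(y-s,\gamma s)$. In both cases the new position is *accepted*. The letter $\mathsf F$ leads to $(y,\beta s)$.

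Given a finite set $P$, a word is *clean for $P$* if the following two conditions hold.

1. Each accepted point lies to the right of the initial position, is not in $P$, and was not polled by an earlier letter.
2. The last letter is $\mathsf R$, and the final position exceeds all the other polled points and all the points of $P$.

The word is *clean* if this holds with $P=\emptyset$. That property does not depend on the initial state, and it is preserved by concatenation.

**Lemma 1.** *(i) From any state and for any finite $P$, there is a word that is clean for $P$ and has an arbitrarily large final step.*

*(ii) There is a clean word $\mathsf B$ that begins with $\mathsf F$ and leads from $(0,1)$ to a state $(\Delta,\mu)$ with*
$$\mu<1,\qquad 1<\Delta<r:=\frac{\Delta}{1-\mu}<1+\gamma .$$

**Proof.** Call a point *forbidden* if it belongs to $P$ or has already been polled. Fix a cap $\eta\in\,]0,+\infty]$. The *greedy rule* plays $\mathsf F$ if $s>\eta$ (a *voluntary* failure) or if $y+s$ is forbidden. Otherwise it plays $\mathsf R$. Only voluntary failures create new forbidden points to the right of the position.

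*Where the greedy rule stalls.* Suppose that the positions converge to a finite $z$. The successful steps are summable, so $s\to0$. There are then infinitely many failures, of which finitely many are voluntary. The right poll point of every late failure belongs to a fixed finite set, and hence equals $z$.

If two consecutive late failures are separated by $j-1$ successes, then $s=\beta s\sigma_j$, where $s$ is the step of the first one. Hence $1/\beta=\sigma_j$ with $j\ge2$, and consequently $\gamma\ne2$.

*A detour.* Interrupt the rule just after a late failure, and normalize the state to $(0,1)$. Then $z=\sigma_j$, and the previous incumbent is $-\sigma_j/\gamma<-1$. The points polled in the late regime are $z$, $0$, or at most $-\sigma_j/\gamma$. The other forbidden points form a fixed finite set before normalization. So, for any fixed $M>\sigma_j$, the only forbidden points in $[-1,M]$ are $0$ and $\sigma_j$ if the interruption is late enough.

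If $\gamma^j\neq2$, play $\mathsf{LRR}\cdots$. The accepted points are $-1$ and then $\sigma_i-2$ for $i\ge2$. The latter must avoid $0$, $1$ and $\sigma_j$. One has $\sigma_2-2=\gamma-1\notin\{0,1\}$, and $\sigma_i-2>1$ for $i\ge3$. The equality $\sigma_i-2=\sigma_j$ means $\gamma^j+\dots+\gamma^{i-1}=2$, which would force $\gamma^j=2$.

If $\gamma^j=2$, then $\gamma<2$. In this case play $\mathsf{RLRR}\cdots$. The accepted points are $1$, then $1-\gamma\in\,]-1,0[$, and then $\sigma_i-2\gamma$ for $i\ge3$. The latter must avoid $0$, $\pm1$, $1+\gamma$ and $\sigma_j$. One has
$$1<\sigma_3-2\gamma<1+\gamma<\sigma_4-2\gamma .$$
The equality $\sigma_i-2\gamma=\sigma_j$ is impossible, since $\gamma^j<2\gamma<\gamma^j+\gamma^{j+1}$.

In both cases, end the detour as soon as the position exceeds $z$, and resume the greedy rule. The detour leaves no new forbidden point to the right of the position. By starting it late, its extent and its steps are made as small as desired. In particular they are less than $\eta$, and the detour stays to the right of the initial position.

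*Progress.* With these detours, the positions are unbounded. Indeed, each string of voluntary failures, except an initial one, follows a move to the right of length greater than $\eta/\gamma$. Bounded positions would thus allow only finitely many voluntary failures, and hence finitely many forbidden points ahead. Each detour passes one of these points, so there would be a last detour, or none. The greedy rule would then stall and trigger another detour, a contradiction.

*Proof of (i).* Take $\eta=+\infty$. Stop once all the forbidden points have been passed, and append letters $\mathsf R$.

*Proof of (ii).* Start from $(0,1)$ with a small cap $\eta<1$. Remove the cap when the position first exceeds $1$ outside a detour, but keep the detours smaller than $\eta$. Stop when the position exceeds all the other polled points.

When the cap is removed, the step is at most $\gamma\eta$, and the forbidden points ahead are at most $1+\gamma\eta$. The quantity $s-(\gamma-1)y$ does not increase under $\mathsf R$ or $\mathsf F$, and detours end with $s<\eta$. Hence $s\le\gamma^2\eta$ as long as $y\le1+\gamma\eta$. Therefore
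$$1<\Delta\le1+(\gamma+\gamma^2)\eta,\qquad \mu\le\gamma^3\eta ,$$
and a small $\eta$ gives the result. ∎

### 4.2 From itineraries to functions

Let $J,J'\subset\mathbb R$ be nonempty and bounded, with $\sup J<\inf J'$. A *passage* from $(J,s)$ to $(J',s')$ is a smooth function $h:\mathbb R\to[0,1]$ such that:

- $h=1$ on $]-\infty,\sup J]$ and $h=0$ on $[\inf J',+\infty[$;
- every run on $h$ from $J\times\{s\}$ reaches $J'\times\{s'\}$ without first polling a point larger than $\sup J'$.

**Lemma 2.** *Let $h_t$ be a passage from $(J_t,s_t)$ to $(J_{t+1},s_{t+1})$ for $t=0,1,\dots$, and let $c_t>0$ be summable. Let $\psi\ge0$ vanish on $[\inf J_0,+\infty[$. Then every run on $\psi+\sum_tc_th_t$ from $J_0\times\{s_0\}$ is a run on $h_0$ until it reaches $J_1\times\{s_1\}$, then a run on $h_1$ until it reaches $J_2\times\{s_2\}$, and so on. In particular, the average of finitely many consecutive passages is a passage.*

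**Proof.** On $]-\infty,\sup J_{t+1}]$, the function is the sum of a constant, of $c_th_t$, and of a nonnegative term that vanishes on $[\inf J_t,+\infty[$. This last term vanishes on $J_t$ and wherever $h_t<1$. It only raises points that a run on $h_t$ cannot accept, so it changes no decision. ∎

Passages are built by *putting values* at finitely many points. Putting the value $v<1$ at $a$ with radius $w$ means that $h=v$ on $[a-w,a+w]$ and $v\le h\le1$ on $[a-2w,a+2w]$. A final position $a$ receives the value $0$, which is extended to $[a-w,+\infty[$. Elsewhere $h=1$.

A radius $w$ is *admissible* for one or several words if $4w$ is less than the distance between any two distinct points among their initial and polled points.

Take a clean word played from $(0,1)$ and an admissible radius $w$. Put values at its accepted points that strictly decrease in order of acceptance. Then every run from $(x,1)$ with $|x|\le w$ follows the word translated by $x$. Indeed, each point that the word does not accept when polling it has either the value $1$ or the value of an earlier incumbent. This gives a passage that translates any $J\subset[-w,w]$.

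Fix a radius $\omega<1$ that is admissible for $\mathsf R$ and for $\mathsf B$. After an affine change of variable, these two words give passages from any $(J,s)$ with $\operatorname{diam}J\le\omega s$.

### 4.3 Shortening an interval of incumbents

**Lemma 3.** *There exist $0<\theta\le\delta\le\omega\mu/2$, $\Delta_*>0$, $\nu\ge1$ and a function $h_*$ with the following property. For every $W\in[2\delta,2\delta/\mu]$, the function $h_*$ is a passage from $([-W,0],1)$ to $([\Delta_*-W+\theta,\Delta_*],\nu)$.*

**Proof.** The starting points in $[-W,-\theta[$ will follow a word $\mathsf U$ that begins with $\mathsf R$. Those in $[-\theta,0]$ will follow a word $\mathsf V$ that begins with $\mathsf B$. In the end, the second group will have lost a distance $\delta$ on the first. This suffices, because
$$[-\theta,0]-\delta\subset[-W,-\theta].\tag{2}$$
The groups are separated by a *gate* of radius $w\ge W$. This means that $0.9\le h<1$ on $]1-2w,1-\theta[$, and $h=1$ on the rest of $[1-2w,1+2w]$.

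**Case 1: $\log\beta/\log\gamma$ is rational.**

*The words.* Choose an integer $e\ge1$ with $\beta^e\in\gamma^{\mathbb Z}$. Then $\mu^e\in\gamma^{\mathbb Z}$ as well. Choose a multiple $m$ of $e$ so large that, with $s'=\gamma^2\beta^m$,
$$z:=1+\gamma-\frac{s'}{\gamma-1}>r .$$
The word $\mathsf{RRF}^m$ leads to $(1+\gamma,s')$. By Lemma 1(i), it extends to a clean word $\mathsf U$ with final step $\nu\ge1$.

The quantity $\rho=y+rs$ is invariant under $\mathsf B$. Under $\mathsf R$ it increases by $cs$, where $c=1+r(\gamma-1)$. From $(0,1)$, play $\mathsf B^e$. Afterwards, play $\mathsf R$ whenever $\rho+cs<z$, and $\mathsf B^e$ otherwise.

Then $\rho<z$ at all times. The steps at which this rule chooses $\mathsf R$ are therefore summable, and $s\to0$. The word $\mathsf B^e$ is chosen infinitely often, each time with $\rho\ge z-cs$. Hence $y\to z$, with $y<z$.

Stop at a late state $(y,s)$. Since $s,s'\in\gamma^{\mathbb Z}$, one can append letters $\mathsf R$ until the step equals $s'$. The resulting clean word $\mathsf V$ ends at the state
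$$(1+\gamma-\delta,\ s'),\qquad\text{where}\quad\delta=z-y+\frac{s}{\gamma-1}>0 .$$
Stop so late that $w=2\delta/\mu$ is admissible for $\mathsf U$, is at most $\omega$, and satisfies $4w<s'/\gamma$. Then choose a radius $\theta\le\delta$ that is admissible for $\mathsf V$.

*The function.* Define $h_*$ with the gate of radius $w$ and two groups of values, each decreasing in order of acceptance:

- values in $]0.6,0.8[$, with radius $\theta$, at the points accepted by $\mathsf V$ except the last one;
- values at most $0.5$, with radius $w$, at the points accepted by $\mathsf U$ except the first one.

These prescriptions have disjoint supports. Indeed, the points polled by the first $\mathsf B$, other than $1$, are farther than $4w$ from $1$, and the later accepted points of $\mathsf V$ exceed $\Delta$. Moreover, all the points polled by $\mathsf V$, except its final position, are below $1+\gamma-s'/\gamma$.

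*The runs.* A run from $x\in[-W,-\theta[$ accepts $x+1$ in the gate, and then accepts $x+1+\gamma$. Its value is now below the gate and the first group, so it follows $\mathsf U$.

A run from $x\in[-\theta,0]$ finds the value $1$ at $x+1$. It follows the first $\mathsf B$, after which its value is below the gate. It therefore follows $\mathsf V$ and reaches $(x-\delta+1+\gamma,s')$. By (2), it then follows the remainder of $\mathsf U$. This settles Case 1.

**Case 2: $\log\beta/\log\gamma$ is irrational.**

Since $\mathsf B$ contains a failure, $\log\mu/\log\gamma$ is also irrational. Here $\theta=\delta$, and $h_*$ is the average of three passages. They split the interval, transport its two parts and merge them. The number $\delta$ is chosen last.

*Splitting.* Let $\mathsf U=\mathsf R^2\mathsf B^q\mathsf R^N$ and $\mathsf V=\mathsf B^q\mathsf R^{N+2}$. Both words are clean and end with the step $s_1=\gamma^{N+2}\mu^q$. Their final positions $\Delta_{\mathsf U}$ and $\Delta_{\mathsf V}$ satisfy
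$$\xi:=\Delta_{\mathsf U}-\Delta_{\mathsf V}=(1-\mu^q)\big(1+\gamma+(\gamma^2-1)r\big)>0 .$$

Let $K$ be the closure of the set of points of $[1+\gamma,+\infty[$ polled by the infinite word $\mathsf{RRBBB}\cdots$. The set $K$ is compact and countable, and it lies to the right of $r$. The points accepted by $\mathsf V$ after $\mathsf B^q$ are
$$r+\frac{\mu^q\gamma^i}{\gamma-1}-\mu^q\Big(r+\frac1{\gamma-1}\Big),\qquad i\ge1.\tag{3}$$

The image of $K$ under $p\mapsto\log((\gamma-1)(p-r))$ modulo $\log\gamma$ is compact and countable. It thus misses a closed arc of positive length. For infinitely many $q$, the number $q\log\mu$ lies in this arc. For these $q$, the points $r+\mu^q\gamma^i/(\gamma-1)$ are at a distance from $K$ that is bounded below by a positive constant. The last term of (3) tends to $0$, so one can fix $q$ such that no point (3) belongs to $K$.

Next fix $N\ge1$ such that $s_1>\gamma\xi$ and $\omega s_1\ge\xi+1$. All the accepted points other than the two final positions are then less than $\Delta_{\mathsf V}$. With a radius $w_1$ admissible for $\mathsf U$ and $\mathsf V$ together, use the gate and three groups of values:

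- values in $]0.6,0.8[$, decreasing in order of acceptance, at the points below $1+\gamma$ accepted by $\mathsf V$;
- values in $]0.3,0.5[$, decreasing in order of acceptance, at the points other than $1$ accepted by $\mathsf R^2\mathsf B^q$;
- values below $0.2$, decreasing from left to right, at the remaining accepted points other than $1$, except that $h=0$ on all of $[\Delta_{\mathsf V}-w_1,+\infty[$.

The word $\mathsf B^q$ polls only points below $1+\gamma$. By the choice of $q$, the word $\mathsf R^2\mathsf B^q$ polls no point of the third group. The two families of runs therefore follow these prefixes, as in Case 1. During the remaining letters $\mathsf R$, the right poll point is better than both the incumbent and the left poll point. Thus, for $W\le w_1$, this function is a passage from $([-W,0],1)$ to
$$\Big(\big(\Delta_{\mathsf V}+[-\delta,0]\big)\cup\big(\Delta_{\mathsf V}+\xi+[-W,-\delta]\big),\ s_1\Big).\tag{4}$$

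*Merging.* Set $\bar s=\xi/(1-\beta)$, and fix $m$ such that $\omega\beta^{-m}\bar s/2\ge\xi+1$. Play $\mathsf F^m\mathsf{RF}$ from $(0,\beta^{-m})$, and play $\mathsf F^m\mathsf{FR}$ from $(1-\beta,\beta^{-m})$. Both words end at $(1,\beta\gamma)$. Their only accepted point is $1$, and only their letter $\mathsf R$ polls it.

By Lemma 1(i), append to both words the same word, clean for all their polled points and with final step at least $\beta^{-m}$. Put decreasing values at the common accepted points, with an admissible radius $w_2$. For all nonempty $A,A'\subset[-w_2,w_2]$, this gives a passage from
$$\big(A\cup(1-\beta+A'),\ \beta^{-m}\big)$$
to a translate of $A\cup A'$.

*Transport.* The numbers $\gamma^p\mu^l$ with $p,l\in\mathbb N$ are dense in $]0,+\infty[$. Choose $p$ and $l$ such that $s_2:=\beta^ms_1\gamma^p\mu^l$ lies in $]\bar s/2,\bar s[$, and set
$$\delta=\xi-(1-\beta)s_2>0 .$$
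Take $s_2$ so close to $\bar s$ that $2\delta/\mu\le\min\{\omega,\ w_1,\ w_2\bar s/2\}$.

The set in (4) has diameter at most $\xi+1$. Along $\mathsf R^p\mathsf B^l$, each factor starts with a step at least $\min\{s_1,\beta^{-m}s_2\}\ge(\xi+1)/\omega$. The passages for $\mathsf R$ and $\mathsf B$ therefore carry (4) to a translate of
$$[-\delta,0]\ \cup\ \big((1-\beta)s_2+[\delta-W,0]\big),$$
with the step $\beta^{-m}s_2\ge1$. The merging passage, dilated by $s_2$, carries this set to a translate of $[\delta-W,0]$. None of these functions depends on $W$, and Lemma 2 concludes the proof. ∎

### 4.4 Construction of the objective function

**Proof of Theorem 1(b) for $\gamma>1$.** Let $X$ be a compact interval of length $\ell$. Set $J_0=X+\alpha_0\sigma_N$ and $s_0=\gamma^N\alpha_0$, with $N\ge1$ so large that $\ell<s_0\min\{1/\gamma,2\delta/\mu\}$. Let $\psi$ be a smooth function that decreases strictly from $+\infty$ to $0$ on $]-\infty,\inf J_0]$ and vanishes afterwards.

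Given $(J_t,s_t)$, denote $y_t=\sup J_t$. Define $h_t(x)=h((x-y_t)/s_t)$, where $h$ is the passage for $\mathsf B$ if $|J_t|<2\delta s_t$, and $h=h_*$ otherwise. Let $(J_{t+1},s_{t+1})$ be the target of this passage.

By induction, the ratio $|J_t|/s_t$ stays between $\min\{\ell/s_0,\delta/\nu\}$ and $2\delta/\mu\le\omega$. The construction is therefore legitimate.

Each use of $\mathsf B$ divides this ratio by $\mu$, so the number of consecutive uses of $\mathsf B$ is bounded. Each use of $h_*$ multiplies $|J_t|$ by at most $1-\theta\mu/(2\delta)$. Writing $\asymp$ for equality up to constant factors, it follows that
$$s_{t+1}\asymp s_t\asymp|J_t|\asymp\sum_{u\ge t}s_u,\qquad y_{t+1}-y_t\asymp s_t .$$
Thus $y_t$ increases to a finite limit. Translate everything so that this limit is $0$, which gives $|y_t|\asymp s_t$. Define
$$g(x)=\psi(x)+\sum_{t\ge0}s_th_t(x)+\max\{x,0\}.$$

On $[y_t,y_{t+1}]$, only $h_t$ is nonconstant, and it is a rescaled copy of one of two fixed functions. On this interval $g\asymp s_t\asymp|x|$ and $g^{(i)}=O(s_t^{1-i})$. So $g$ is a profile.

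From $X\times\{\alpha_0\}$, the first $N$ iterations move to the right and reach $J_0\times\{s_0\}$. By Lemma 2, the run then visits every $J_t\times\{s_t\}$. Between two such visits, its incumbents are at least $\inf J_t$ and its poll points are at most $y_{t+1}<0$. Both bounds tend to $0$, so the run is blind. ∎

## 5 A counterexample in several variables

This section exploits two features of dimension $n\ge2$. A generic choice of directions avoids all the earlier poll spheres. In addition, two nearly orthogonal moves contract a neighborhood of the incumbent.

**Proof of Theorem 2.**

*The steps.* Starting from $s=1$, prescribe a success if $s\le1$ and a failure otherwise, until $N\ge8\gamma/\beta^2$ successes have occurred. Then prescribe failures until the step is some $\lambda<1$. All these steps lie in $[\beta,\gamma]$.

Repeat this cycle in both time directions, scaled by the powers of $\lambda$. Let $(\tau_t)_{t\in\mathbb Z}$ be the successful steps, with $\tau_1=1$ the first step of the original cycle. Then $\tau_{t+N}=\lambda\tau_t$. Let $S_t$ be the set of steps used after success $t$, up to and including success $t+1$. Its smallest element is $\tau_{t+1}$, and its other elements correspond to failures.

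*The path.* For an $N$-periodic sequence $(u_t)$ of unit vectors, set
$$a_t=-\sum_{i>t}\tau_iu_i,\qquad\text{so that}\quad a_{t+N}=\lambda a_t .$$
Require that each $u_t$ has first coordinate greater than $1/2$, and that $|u_1\cdot u_2|<\lambda/4$. These conditions define a nonempty open set of choices.

For $j\ge t+2$, the quantity $\|a_j-a_t\|^2$ is a nonconstant analytic function of $(u_1,\dots,u_N)$ on a connected product of spheres. Its level sets have measure zero. One can therefore also require that
$$\|a_j-a_t\|\notin S_t\qquad\text{whenever } j\ge t+2.\tag{5}$$

Let $-v_t$ be the first coordinate of $a_t$. The sequence $(v_t)$ is strictly decreasing, and $v_t\le\|a_t\|\le2v_t$. Summing the steps of the next full cycle gives $v_t\ge N\beta^2s/(2\gamma)\ge4s$ for all $s\in S_t$.

*The profile.* Let $Q_t$ and $Q_t'$ be the closed balls centered at $a_t$ with radii $\varepsilon v_t$ and $2\varepsilon v_t$. Let $q_t(x)=v_t+\|x-a_t\|^2/v_t$. For small $\varepsilon$, the balls $Q'_t$ are disjoint, and
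$$q_t(x)<\min\{v_{t-1},\,2v_t,\,4\|x\|\}\qquad\text{for } x\in Q_t'.$$
Set $g=q_t$ on $Q_t$, and $g(x)=4\|x\|$ outside all the $Q'_t$. On $Q_t'\setminus Q_t$, interpolate with a fixed smooth radial cutoff rescaled to the ball. Then $g\ge q_t$ on $Q_t'$ and $g(\lambda x)=\lambda g(x)$, so $g$ is a profile.

Let $x\in Q_t$ and $s\in S_t$, and let $p$ satisfy $\big|\|p-x\|-s\big|\le\varepsilon s$. For small $\varepsilon$ one has $\|p-a_t\|\le v_t/2$, so $p\in H$ and $4\|p\|\ge2v_t$.

By (5), after reducing $\varepsilon$, the point $p$ belongs to no $Q_j'$ with $j\ge t$, except possibly to $Q'_{t+1}$ when $s=\tau_{t+1}$. Only finitely many pairs $(t,j)$ have to be checked, by self-similarity and because $a_j\to0$. Outside this exception, $g(p)>g(x)$.

Hence the prescribed failures occur. At the step $\tau_{t+1}$, the method accepts a poll point nearest to $a_{t+1}$, provided that some poll point lies in $Q_{t+1}$.

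*The contraction.* The point nearest to $a_{t+1}$ on the sphere of center $x$ and radius $\tau_{t+1}$ is
$$\Phi_t(x)=x+\tau_{t+1}\frac{a_{t+1}-x}{\|a_{t+1}-x\|}.$$
One has $\Phi_t(a_t)=a_{t+1}$ and $D\Phi_t(a_t)=u_{t+1}u_{t+1}^{\top}$. Thus the derivative of $\Phi=\Phi_{N-1}\circ\dots\circ\Phi_0$ at $a_0$ has norm at most $|u_1\cdot u_2|<\lambda/4$.

For a small closed ball $O$ centered at $a_0$, it follows that $\Phi(O)$ lies in the interior of $\lambda O$. The intermediate images lie in the interiors of the corresponding balls $Q_t$.

The nearest point on the sphere is unique. By compactness, the nearest poll points therefore tend to $\Phi_t(x)$, uniformly for $x\in Q_t$, as the set of directions tends to the unit sphere. So there is $\kappa\in\,]0,\varepsilon/3[$ such that one cycle carries $O$ into $\lambda O$ whenever all the sets of directions are within $3\kappa$ of the sphere.

By self-similarity the same holds for every later cycle, and the run is blind. An initial step with $|\alpha_0-1|<\kappa$ amounts to replacing $D_k$ by $\alpha_0D_k$, which is within $3\kappa$ of the sphere. The theorem thus holds on $\operatorname{int}(O)\times\,]1-\kappa,1+\kappa[$. ∎

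## 6 Discussion

The phenomenon found in [2] persists with no **Search** step, with a random starting point, and with branches that are smooth up to a flat border. For Algorithm 1 in one variable, there is no intermediate situation. Either the factors force every failed poll to surround the limit, or some function defeats a whole interval of starting points. In the settings of Theorems 1(b) and 2, these three restrictions therefore cannot replace a safeguard such as the steps of [2, 3].

The same dichotomy appears for continuous functions. In Theorem 1(b), replace $g$ on $[0,+\infty[$ by $(x-1)^2-1$. The new function is locally Lipschitz, and all the runs from $X$ converge to a point where its right derivative equals $-2$. Theorem 1(a) excludes this for bracketing pairs, since points with values at least $f(x_*)$ then approach $x_*$ from both sides.

The counterexamples depend on $(\beta,\gamma)$, and those of Theorem 1 also depend on $\alpha_0$. Opportunistic polling, variable factors, and small poll sets in several variables are not classified here.
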